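# The Exact Dimension-Free Complexity of Ordered Projection Methods for Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much preconditioning and ordering can speed up projection methods for convex quadratic programs with separable constraints. The Hessian is known, the constraint sets are accessed only through projections, and a schedule fixed in advance says which projections are made in which round. For every Hessian and every schedule, we show that the best worst-case error of a deterministic method is given exactly by a semidefinite program. The upper bounds apply to simple bounds, while the lower bounds use vector-valued variables of large dimension.

For positive definite Hessians we obtain closed formulas. With simultaneous projections, no preconditioner beats the best diagonal scaling. With alternating forward and backward sweeps, the optimal rate is determined by the basis constant of the ordering. We also prove a trade-off between work and parallel rounds. For the Laplacian on an $N\times N\times N$ grid, halving the error takes on average $\Theta(N)$ projections per node with simultaneous projections, $\Theta(\sqrt N)$ with sweeps in the best ordering, and $\Theta(\sqrt{\log N})$ with the best schedule.

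**Keywords:** Quadratic programming, gradient projection, preconditioning, ordering, oracle complexity.

**AMS-MSC2020:** 90C20, 90C22, 90C60, 65F08, 65K15.

## 1 Introduction

Consider the bound-constrained quadratic program

$$
(\mathrm{BQP})\qquad \underset{y\in\mathbb R^m}{\text{minimize}}\ \ \tfrac12 y^THy+b^Ty\qquad\text{subject to}\ \ y\ge0,
$$

where $H$ is symmetric and positive semidefinite. This problem is the kernel of the active-set method of Friedlander, Gould, Leyffer, and Munson [10]. They predict the active constraints of a nonlinear program by minimizing $\mu g^Ts+\frac12s^Ts$ subject to $c+A^Ts\ge0$. The dual of this regularized linear program is BQP with $H=A^TA$ and $b=c-\mu A^Tg$. An estimate $z$ of a dual solution $y^*$ gives the step $s=Az-\mu g$, whose error is exactly $\|z-y^*\|_H$.

BQP is attractive because it can be solved with projections and linear algebra, both of which can run in parallel. The paper [10] ends with two questions about this kernel. The first, which its authors rank highest, asks for a good preconditioner. The second asks what effect the ordering has on the iterative solver.

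What is the best that any preconditioner can achieve with a given ordering? To make this precise, we allow a method unlimited computation with $H$, including exact solves, and prescribe only the *schedule* of its projections. We ask for guarantees that hold for arbitrary closed convex constraints $y_i\in C_i\subset\mathbb R^p$, uniformly in $p$. The standard guarantees for gradient projection and for splitting methods are of this kind.

We prove the following results for deterministic methods with a schedule fixed in advance. In items 2–5, $H$ is positive definite and errors are relative errors in the $H$-norm.

1. For every $H$ and every schedule, the squared optimal worst-case error equals the value of an explicit semidefinite program (Theorem 3.4).

2. If each round projects onto all the sets, the optimal error after $k$ rounds is exactly
$$\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^k,$$
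where $\kappa_*$ is the condition number of $H$ after optimal diagonal scaling (Theorem 4.1).

3. After $k$ sweeps that alternate in direction, the optimal error is exactly
$$\Big(\frac{\beta-1}{\beta+1}\Big)^{k/2},\qquad \beta=\max_{1\le j<m}\ \max_{x\ne0}\frac{\|(x_1,\dots,x_j,0,\dots,0)\|_H}{\|x\|_H}$$
(Theorem 4.3). The number $\beta$ is the *basis constant* of the ordered coordinate basis.

4. Suppose a schedule with $K$ rounds, and at most $w$ projections onto each set, halves the error. Then $wK\ge1/(16\lambda)$, where $\lambda$ is the least eigenvalue of $\operatorname{diag}(H)^{-1}H$ (Theorem 4.4).

5. For the three-dimensional grid Laplacian, a recursive schedule that revisits nodes needs only $O(\sqrt{\log N})$ projections per node on average to halve the error. No schedule does better, and sweeps in any one ordering need $\Omega(\sqrt N)$ (Theorem 4.5).

The upper bounds hold for every $p$, and hence for BQP itself. The lower bounds require $p$ to be large. They therefore do not restrict methods that exploit scalar bounds directly, such as minimization over a face or the Laplacian solver of [4]. We count projections and rounds, and discuss arithmetic only in Section 4.2.

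Section 2 defines the model, reviews earlier work, and states the algorithm. Section 3 proves its optimality. Section 4 evaluates the optimal error for particular schedules, and Section 5 lists open questions.

A few conventions are used throughout. For $y\in\mathbb R^{m\times p}$, the rows are $y_i\in\mathbb R^p$, and $\|y\|_Q^2=\operatorname{tr}(y^TQy)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm. The projection onto a closed convex set $C$ is $\Pi_C$, and the pseudoinverse of $Q$ is $Q^\dagger$.

## 2 The Algorithm

We first describe the methods under comparison and what is known about them. We then derive our step and the program that selects its parameters.

### 2.1 Projection Methods and Schedules

Given nonempty closed convex sets $C_1,\dots,C_m\subset\mathbb R^p$, we study

$$
(\mathrm{QP})\qquad \underset{y\in\mathbb R^{m\times p}}{\text{minimize}}\ \ \tfrac12\|y\|_H^2+\langle b,y\rangle\qquad\text{subject to}\ \ y_i\in C_i,\quad i=1,\dots,m.
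$$

BQP is the case $p=1$, $C_i=[0,\infty)$. Larger values of $p$ occur, for example, in vector-valued obstacle problems. A feasible $y^*$ is a solution if and only if

$$
\langle (Hy^*+b)_i,\ x-y_i^*\rangle\ge0\qquad\text{for all }i\text{ and all }x\in C_i. \tag{2.1}
$$

A *schedule* is a sequence $\mathcal S=(S_1,\dots,S_K)$ of subsets of $\{1,\dots,m\}$, with $K\ge1$. It is *simultaneous* if every $S_k$ is the full index set, and *sequential* if every $S_k$ is a singleton. Multicolor orderings lie between these extremes.

A *method with schedule $\mathcal S$* is given $H$, $b$, and a starting point $z^{(0)}$, but not the sets. In round $k$ it chooses one point of $\mathbb R^p$ for each $i\in S_k$, and then receives the projections of these points onto the respective sets $C_i$. After round $K$ it returns an estimate $z$, which need not be feasible. Its choices may be arbitrary deterministic functions of the data and of the answers from earlier rounds.

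Fix a matrix $E\succ0$ in which to measure the initial error. We define $\varepsilon(\mathcal S)$ as the infimum of the numbers $\varepsilon$ for which some method with schedule $\mathcal S$ guarantees

$$
\|z-y^*\|_H\le\varepsilon\,\|z^{(0)}-y^*\|_E \tag{2.2}
$$

for all $p$, $b$, $z^{(0)}$, all sets $C_i$, and every solution $y^*$.

### 2.2 Difficulties with Preconditioning

A nondiagonal metric turns the projection onto a box into another quadratic program. Existing solvers therefore usually precondition only within the current face; see [14, 19] for recent accounts. With a diagonal metric, Giselsson and Boyd [11] obtain the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for relaxed Douglas–Rachford splitting, and they optimize the scaling. The rate in Theorem 4.1 is theirs. Our contribution to that theorem is that no method improves on it for any single $H$.

For linear systems, ordering has long been known to matter. Accelerated SSOR in the natural ordering needs $O(\sqrt N)$ iterations on a grid [2], and Duff and Meurant [8] observed that highly parallel orderings tend to converge more slowly. Li, Sun, and Toh [15] extend the symmetric Gauss–Seidel preconditioner to problems with a nonsmooth term in one block. Sharp estimates for cyclic coordinate descent and successive subspace correction appear in [12, 20, 22]. These results concern particular iterations.

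Exactly optimal methods are known for smooth convex minimization [5], fixed-point problems [17], and composite minimization [13]. The problem classes there are described by a few scalars, and ordering plays no role. Semidefinite programming has been used to analyze and construct first-order methods [6, 7] and to design splitting methods [3]. We borrow from this literature the idea of pairing a certificate for a method with a Gram matrix for a hard instance. We know of no earlier determination of the optimal error for each Hessian and each schedule.

### 2.3 An Alternative Step via a Changing Metric

We keep the projections Euclidean and apply the preconditioner afterwards. Given an estimate $z$ and a step length $\alpha_i>0$, one projection yields the residual

$$
r_i=z_i-\Pi_{C_i}\big(z_i-\alpha_i(Hz+b)_i\big). \tag{2.3}
$$

Let $e=z-y^*$. The characterization of the projection gives $\langle r_i-\alpha_i(Hz+b)_i,\ e_i-r_i\rangle\ge0$. Adding $\alpha_i$ times (2.1), with $x=z_i-r_i$, we obtain

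$$
\langle r_i-\alpha_i(He)_i,\ e_i-r_i\rangle\ge0. \tag{2.4}
$$

Thus a projection bounds the quadratic form $\langle e_i,(He)_i\rangle$ by a known affine function of $e$. This form is in general indefinite, but the sum of all $m$ such forms is $\|e\|_H^2$. Our method adds a multiple of each form to the metric in which it controls the error, as soon as the corresponding projection is available.

### 2.4 Choosing the Parameters

For each round $k$, let $D_k,U_k,V_k$ be diagonal matrices whose entries vanish outside $S_k$. When the round is clear we call these entries $d_i,u_i,v_i$. Define

$$
Q_0=\tau E,\qquad Q_k=Q_{k-1}+\tfrac12(D_kH+HD_k),
$$

and consider the semidefinite program

$$
(\mathrm{SDP}(\mathcal S))\quad
\begin{cases}
\text{minimize}&\tau\\
\text{subject to}&d_i,u_i,v_i\ge0,\quad d_i^2\le u_iv_i\quad\text{in every round},\\
&Q_{k-1}+Q_k\succeq\tfrac12(U_k+HV_kH),\quad k=1,\dots,K,\\
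&Q_K\succeq H.
\end{cases}
$$

We call the second family the *round constraints*, and denote the infimum by $\tau_*$.

Decreasing $u_i$ or $v_i$ preserves the round constraints. We may therefore *normalize* a feasible point so that $u_iv_i=d_i^2$, with $u_i=v_i=0$ whenever $d_i=0$. For a normalized point, put $W_\pm=\frac12(U_k^{1/2}\pm HV_k^{1/2})$. Expanding the products gives

$$
Q_k-W_+W_+^T=Q_{k-1}-W_-W_-^T=\tfrac12(Q_{k-1}+Q_k)-\tfrac14(U_k+HV_kH)\succeq0. \tag{2.5}
$$

In particular, every $Q_k$ is positive semidefinite and $\tau\ge0$.

### 2.5 Algorithm Statement

The method is stated in Figure 1. It carries a single iterate from one round to the next. Its parameters do not depend on $b$ or on the sets, so they can be reused when the regularization parameter $\mu$ or the bounds change.

> Given $z=z^{(0)}$ and a normalized feasible point of $\mathrm{SDP}(\mathcal S)$.
>
> **for** $k=1,\dots,K$ **do**
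>
> 1. For each $i\in S_k$ with $d_i>0$, compute $r_i$ from (2.3) with $\alpha_i=v_i/d_i$.
> 2. Set the remaining rows of $r$ to zero.
> 3. Set $z\leftarrow z-\frac12\,Q_k^\dagger\,(U_k+HD_k)\,r$.
>
> **end**; return $z$.

*Figure 1: The variable-metric projection method.*

## 3 Convergence Analysis

We show that feasible points of $\mathrm{SDP}(\mathcal S)$ give guarantees, and that feasible points of its dual give hard instances. The standing assumptions are as follows.

**A1** The matrices $H$ and $E$ are symmetric, with $H\succeq0$ and $E\succ0$.

**A2** The sets $C_i$ are nonempty, closed, and convex, and QP has a solution.

### 3.1 Preliminary Lemmas

The first lemma is the upper bound.

**Lemma 3.1** *The output of the method in Figure 1 satisfies $\|z-y^*\|_H^2\le\tau\|z^{(0)}-y^*\|_E^2$ for every solution $y^*$.*

**Proof.** Fix a round $k$, and let $e$ and $e^+$ be the errors before and after it. Put $\hat r=U_k^{1/2}r$, so that $W_+\hat r=\frac12(U_k+HD_k)r$. Multiply (2.4) by $u_i$ and sum over the indices with $d_i>0$. Since $u_i\alpha_i=d_i$, the result is

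$$
\|e\|_{Q_k}^2-\|e\|_{Q_{k-1}}^2=\langle e,D_kHe\rangle\le2\langle W_+\hat r,e\rangle-|\hat r|^2 .
$$

By (2.5), the range of $W_+$ lies in that of $Q_k$, and $W_+^TQ_k^\dagger W_+\preceq I$. As $e^+=e-Q_k^\dagger W_+\hat r$, it follows that

$$
\|e^+\|_{Q_k}^2\le\|e\|_{Q_k}^2-2\langle W_+\hat r,e\rangle+|\hat r|^2\le\|e\|_{Q_{k-1}}^2 .
$$

Chain these inequalities, and use $Q_0=\tau E$ and $Q_K\succeq H$. □

Next we compute the dual program. Given $Y_1,\dots,Y_{K+1}\succeq0$, put $X_k=\sum_{j>k}Y_j$. We call these matrices *dual feasible* if $\operatorname{tr}(EX_0)=1$ and

$$
\big(H(X_{k-1}+X_k)\big)_{ii}\le\sqrt{(Y_k)_{ii}\,(HY_kH)_{ii}}\qquad\text{for }1\le k\le K,\ i\in S_k. \tag{3.1}
$$

**Lemma 3.2** *The maximum of $\operatorname{tr}(HX_K)$ over dual feasible matrices is attained and equals $\tau_*$.*

**Proof.** Attach the multiplier $\frac12Y_k$ to the $k$th round constraint and $Y_{K+1}$ to the constraint $Q_K\succeq H$. The Lagrangian is

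$$
\operatorname{tr}(HX_K)+\tau\big(1-\operatorname{tr}(EX_0)\big)
+\sum_{k=1}^K\sum_{i\in S_k}\Big[\frac{u_i}4(Y_k)_{ii}+\frac{v_i}4(HY_kH)_{ii}-\frac{d_i}2\big(H(X_{k-1}+X_k)\big)_{ii}\Big].
$$

We minimize it over $\tau\in\mathbb R$ and over the convex cones $d_i,u_i,v_i\ge0$, $d_i^2\le u_iv_i$.

If (3.1) holds, each bracket is nonnegative by the arithmetic–geometric mean inequality. If (3.1) fails, some bracket is negative at $(d_i,u_i,v_i)=(1,1/\alpha,\alpha)$ for a suitable $\alpha>0$, and hence is unbounded below. The infimum is therefore $\operatorname{tr}(HX_K)$ for dual feasible matrices, and $-\infty$ otherwise.

Taking $D_k=U_k=V_k=0$ and $\tau$ large makes all the dualized constraints strict. Since $\tau_*$ is finite, Slater's theorem gives the result. □

The third lemma turns dual feasible matrices into an instance. In it, $X_k$ is the Gram matrix of the part of the solution that is still hidden after round $k$. The hidden directions are chosen in response to the queries, as in the resisting oracle of Nemirovsky and Yudin [16].

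**Lemma 3.3** *Let $Y_1,\dots,Y_{K+1}$ be dual feasible, let $p\ge2m(K+1)$, and let $b=z^{(0)}=0$. For every method with schedule $\mathcal S$, there are polytopes $C_i\subset\mathbb R^p$ and a solution $y^*$ such that $\|y^*\|_E=1$ and the output satisfies $\|z-y^*\|_H^2\ge\operatorname{tr}(HX_K)$.*

**Proof.** *The instance.* Let $O_1,\dots,O_{K+1}\in\mathbb R^{p\times m}$ have orthonormal columns and mutually orthogonal ranges $F_1,\dots,F_{K+1}$. We choose them below. Set

$$
y^*=\sum_{k=1}^{K+1}Y_k^{1/2}O_k^T,\qquad h=Hy^*.
$$

Then $\|y^*\|_E^2=\operatorname{tr}(EX_0)=1$.

Fix $k\le K$ and $i\in S_k$, and let $a,a'$ be the components of $y_i^*,h_i$ in $F_k$. They satisfy

$$
|a|^2=(Y_k)_{ii},\qquad|a'|^2=(HY_kH)_{ii},\qquad\langle a,a'\rangle=(HY_k)_{ii}.
$$

Let $\Lambda_{ki}\subset F_k$ be the span of $|a'|a-|a|a'$. A direct computation gives

$$
\langle\Pi_{\Lambda_{ki}}a,\ a'\rangle=\tfrac12\big(\langle a,a'\rangle-|a||a'|\big),
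$$

and this also holds when the spanning vector is zero. Put $M_{ki}=\Lambda_{ki}\oplus F_{k+1}\oplus\dots\oplus F_{K+1}$. Then (3.1) gives

$$
\langle\Pi_{M_{ki}}y_i^*,\ h_i\rangle=(HX_k)_{ii}+\tfrac12\big((HY_k)_{ii}-|a||a'|\big)\le0. \tag{3.2}
$$

Define $w_{ki}=y_i^*-\Pi_{M_{ki}}y_i^*$ and

$$
C_i=\operatorname{conv}\big(\{y_i^*\}\cup\{w_{ki}: 1\le k\le K,\ i\in S_k\}\big).
$$

By (3.2), $\langle h_i,w_{ki}-y_i^*\rangle\ge0$. Hence (2.1) holds, and $y^*$ is a solution.

*What a projection reveals.* For fixed $i$, the spaces $M_{ki}$ decrease with $k$. The map $I-\Pi_{M_{ki}}$ therefore sends $y_i^*$ to $w_{ki}$, and sends $w_{ji}$ to $w_{\min(j,k),i}$. It thus maps $C_i$ onto the subset

$$
C_i^{k}=\operatorname{conv}\{w_{ji}:j\le k,\ i\in S_j\}.
$$

If $x\perp M_{ki}$, this map does not increase distances to $x$, and so

$$
\Pi_{C_i}(x)=\Pi_{C_i^k}(x). \tag{3.3}
$$

The set $C_i^k$ depends only on $O_1,\dots,O_k$.

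*Choice of the spaces.* Run the method. Once it has announced its points for round $k$, choose $F_k$ orthogonal to $F_1,\dots,F_{k-1}$ and to all points queried so far. Answer with the projections onto the sets $C_i^k$. At the end, choose $F_{K+1}$ orthogonal to the earlier spaces, to all queries, and to the rows of $z$. At most $2mK+m$ vectors must be avoided, so these choices are possible.

Each query of round $k$ is orthogonal to $F_k,\dots,F_{K+1}$. By (3.3), all the answers are therefore correct for the final sets $C_i$. The component of $z-y^*$ with rows in $F_{K+1}$ is $-Y_{K+1}^{1/2}O_{K+1}^T$. Hence $\|z-y^*\|_H^2\ge\operatorname{tr}(HY_{K+1})=\operatorname{tr}(HX_K)$. □

### 3.2 Main Convergence Result

The two bounds meet with no loss in the constants.

**Theorem 3.4** *Let A1 hold. For every schedule $\mathcal S$,*

$$
\varepsilon(\mathcal S)^2=\tau_* .
$$

*Every feasible point of $\mathrm{SDP}(\mathcal S)$ gives a method that satisfies (2.2) with $\varepsilon=\sqrt\tau$ on all instances satisfying A2. If $p\ge2m(K+1)$, no deterministic method with schedule $\mathcal S$ guarantees (2.2) with $\varepsilon<\sqrt{\tau_*}$, even when the sets are polytopes.*

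**Proof.** The upper bound is Lemma 3.1. For the lower bound, apply Lemma 3.3 to the maximizer in Lemma 3.2. □

## 4 Properties of Schedules

From now on $H\succ0$ and $E=H$. The metrics then take the form

$$
Q_k=\tfrac12(\Delta_kH+H\Delta_k),\qquad\Delta_k=\tau I+D_1+\dots+D_k .
$$

We call the matrices $\Delta_k$ the *weights*. By (2.5) they lie in the cone of diagonal solutions of the Lyapunov inequality,

$$
\mathcal L=\{\Delta\text{ diagonal}:\ \Delta H+H\Delta\succeq0\}.
$$

The last constraint of $\mathrm{SDP}(\mathcal S)$ reads $\Delta_K-I\in\mathcal L$. Its diagonal entries show that $\Delta_K\succeq I$.

Two facts follow directly from the definition of $\varepsilon$. First, $\varepsilon(\mathcal S)$ is unchanged by a positive diagonal scaling of $H$, since the sets can be scaled accordingly. Second, the $k$-fold repetition $\mathcal S^k$ satisfies $\varepsilon(\mathcal S^k)\le\varepsilon(\mathcal S)^k$.

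### 4.1 Simultaneous Projections

Let $\kappa_*$ be the least condition number of $GHG$ over positive diagonal matrices $G$. The minimum is attained, because the condition number tends to infinity with the ratio of the extreme entries of $G$.

**Theorem 4.1** *The simultaneous schedule with $K$ rounds has $\varepsilon(\mathcal S)=q^K$, where $q=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$.*

**Proof.** Scale $H$ optimally, so that its extreme eigenvalues are $\kappa_*^{\pm1/2}$. Put $\sigma=\kappa_*^{1/2}+\kappa_*^{-1/2}$. Then

$$
I+H^2\preceq\sigma H\qquad\text{and}\qquad2(1+q^2)=\sigma(1-q^2).
$$

It follows that $\Delta_k=q^{2(K-k)}I$ and $U_k=V_k=D_k$ give a feasible point with $\tau=q^{2K}$.

For the lower bound we use an optimality condition in the spirit of Forsythe and Straus [9]. We claim that there are matrices $Z_\pm\succeq0$ of trace one, with a common diagonal $\omega$, such that $HZ_\pm=\kappa_*^{\pm1/2}Z_\pm$.

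If not, the two compact convex sets of possible diagonals can be strictly separated. After subtracting a multiple of $I$, we get a diagonal matrix $G$ whose quadratic form is negative definite on the top eigenspace of $H$ and positive definite on the bottom one. For small $t>0$, first-order perturbation theory shows that $(I+tG)H(I+tG)$ has a smaller largest eigenvalue and a larger least eigenvalue than $H$. This contradicts optimality.

Now put $Z=\kappa_*^{-1/2}Z_++\kappa_*^{1/2}Z_-$. Then

$$
(HZ)_{ii}=2\omega_i,\qquad Z_{ii}=(HZH)_{ii}=\sigma\omega_i .
$$

The matrices $X_k=\frac12q^{2k}Z$ therefore satisfy (3.1) with equality, and $\operatorname{tr}(HX_k)=q^{2k}$. Lemma 3.2 gives $\tau_*\ge q^{2K}$. □

Every method with $K$ rounds can be run under the simultaneous schedule. Hence $q^K$ is a lower bound for all schedules with $K$ rounds.

### 4.2 Sequential Schedules and Sweeps

For sequential schedules, the variables $U_k$ and $V_k$ can be eliminated.

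**Lemma 4.2** *Let $S_k=\{i_k\}$ for all $k$. Then $\varepsilon(\mathcal S)^2$ is the infimum of the numbers $\tau$ for which there is a walk*

$$
\tau I=\Delta_0\preceq\Delta_1\preceq\dots\preceq\Delta_K
$$

*in $\mathcal L$ such that step $k$ changes only entry $i_k$, and $\Delta_K-I\in\mathcal L$.*

**Proof.** The weights of a feasible point form such a walk. Conversely, consider a step of a walk that raises entry $i$ by $d>0$. Let $a$ be the $i$th unit vector, $a'=Ha$, and $R=Q_{k-1}+Q_k$. Both $Q_{k-1}$ and $Q_k$ are positive semidefinite, so

$$
R\succeq\pm(Q_k-Q_{k-1})=\pm\tfrac d2(aa'^T+a'a^T).
$$

The last matrix has range $\operatorname{span}(a,a')$, which therefore lies in the range of $R$. Put $x=(R^\dagger)^{1/2}a$ and $x'=(R^\dagger)^{1/2}a'$. The matrix $\frac d2(xx'^T+x'x^T)$ has spectral norm

$$
\tfrac d2\big(|x||x'|+|\langle x,x'\rangle|\big)\le1 .
$$

Choose $u=d|x'|/|x|$ and $v=d|x|/|x'|$. Then $uv=d^2$, and $\frac12(uxx^T+vx'x'^T)$ has the same spectral norm. This gives the round constraint. If $d=0$, take $u=v=0$. Now apply Theorem 3.4. □

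The optimal rate of a sequential schedule is thus determined by how fast one can move outward in $\mathcal L$, raising one coordinate at a time in the prescribed order.

Let $m\ge2$. A *forward sweep* visits $1,\dots,m$ in turn, and a *backward sweep* visits $m,\dots,1$. Let $P_j$ keep the first $j$ coordinates and set the others to zero. Define

$$
\beta=\max_{1\le j<m}\ \max_{x\neq0}\frac{\|P_jx\|_H}{\|x\|_H},\qquad\rho=\sqrt{\frac{\beta-1}{\beta+1}} .
$$

**Theorem 4.3** *If $\mathcal S$ consists of $k$ sweeps, each forward or backward, then*

$$
\rho^{2k-1}\le\varepsilon(\mathcal S)\le\rho^k .
$$

*If the directions alternate, then $\varepsilon(\mathcal S)=\rho^k$.*

**Proof.** Partition $H$ after index $j$, and let $\gamma_j$ be the largest singular value of $H_{11}^{-1/2}H_{12}H_{22}^{-1/2}$. Minimizing $\|x\|_H$ over the second block of $x$ shows that

$$
\max_{x\ne0}\frac{\|P_jx\|_H^2}{\|x\|_H^2}=\frac1{1-\gamma_j^2}.
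$$

Hence $\gamma:=\max_j\gamma_j=2\rho/(1+\rho^2)$.

*Upper bound.* For $s,t>0$, a Schur complement shows that $sP_j+t(I-P_j)\in\mathcal L$ if and only if $\gamma_j\le2\sqrt{st}/(s+t)$. Take $\theta\in(\rho,1)$, start from $\theta^{2k}I$, and multiply an entry by $\theta^{-2}$ whenever it is visited. Every weight is a multiple of $I$ or has the above form with $s/t=\theta^{\pm2}$. The walk therefore stays in $\mathcal L$, and it ends at $I$. Let $\theta$ decrease to $\rho$.

*Lower bound.* We may assume $\rho>0$. Fix $j$ with $\gamma_j=\gamma$. A pair of leading singular vectors gives $x=P_jx$ and $x'=(I-P_j)x'$, both of unit $H$-norm, with

$$
P_jHx'=\gamma P_jHx,\qquad(I-P_j)Hx=\gamma(I-P_j)Hx'.
$$

For diagonal $\Delta$, put $s(\Delta)=x^T\Delta Hx$ and $t(\Delta)=x'^T\Delta Hx'$. The first depends only on the first $j$ entries of $\Delta$, and the second only on the others. On the span of $x$ and $x'$, the form $\frac12(\Delta H+H\Delta)$ has the matrix

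$$
\begin{pmatrix}s&\gamma(s+t)/2\\ \gamma(s+t)/2&t\end{pmatrix}.
$$

So $\Delta\in\mathcal L$ implies $s,t\ge0$, $s\le\rho^{-2}t$, and $t\le\rho^{-2}s$.

Take a walk as in Lemma 4.2. Split the schedule into maximal runs of indices on the same side of the partition, and let $n$ be their number. In the $l$th run, the functional belonging to the other side keeps a constant value $c_l$. We have $c_1=\tau$ and $c_{l+1}\le\rho^{-2}c_l$. Also $c_n\ge1$, because $\Delta_K-I\in\mathcal L$. Therefore $\tau\ge\rho^{2(n-1)}$.

Finally, $n\le2k$ in general, and $n=k+1$ when the directions alternate. □

Counting the alternations between two groups of functions is a familiar way to prove lower bounds [1, 21]. Theorem 4.3 shows that, for alternating sweeps, the worst single partition accounts for the entire error.

The method in the proof is explicit. For $\theta>\rho$, the matrices $Q_k$ are positive definite, consecutive ones differ by rank at most two, and they recur up to a scalar factor in later sweeps. All coefficients can therefore be computed once, in $O(m^3)$ operations. For BQP, each sweep then costs $O(m^2)$, the same order as one product with a dense $H$.

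### 4.3 Relationship between Work and Rounds

Sequential schedules can save projections, but they give up parallelism. The next result shows that some such loss is unavoidable.

**Theorem 4.4** *Let $\lambda$ be the least eigenvalue of $\operatorname{diag}(H)^{-1}H$. Suppose that $\mathcal S$ has $K$ rounds and that each index occurs in at most $w$ of them. Then, for all $k\ge1$,*

$$
\varepsilon(\mathcal S^k)\ge\max\big(0,\ 1-2\sqrt{\lambda wK}\big)^k .
$$

*In particular, $\varepsilon(\mathcal S)\le\frac12$ requires $wK\ge1/(16\lambda)$.*

**Proof.** Scale $H$ to have unit diagonal, and let $x$ be a unit eigenvector for $\lambda$. Take a feasible point of $\mathrm{SDP}(\mathcal S^k)$ and put $a_l=\Delta_l^{1/2}x$. The norms $|a_l|$ are nondecreasing. The first is $\sqrt\tau$, and the last is at least one.

Let $s\le t$ be the $i$th entries of $\Delta_{l-1}$ and $\Delta_l$. The $i$th diagonal entry of the round constraint gives $u_i+v_i\le2(s+t)$. Since $u_iv_i\ge(t-s)^2$, we get

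$$
u_i^2-2(s+t)u_i+(t-s)^2\le0,
$$

and hence $u_i\ge(\sqrt t-\sqrt s)^2$. Evaluating the round constraint at $x$ now gives

$$
|a_l-a_{l-1}|^2\le x^TU_lx\le2\lambda\big(|a_{l-1}|^2+|a_l|^2\big)\le4\lambda|a_l|^2 .
$$

Each coordinate of $a_l$ changes at most $w$ times in the first $K$ rounds. By the Cauchy–Schwarz inequality,

$$
|a_K-a_0|^2\le w\sum_{l=1}^K|a_l-a_{l-1}|^2\le4\lambda wK|a_K|^2 .
$$

Thus $|a_0|\ge(1-2\sqrt{\lambda wK})|a_K|$. The same holds for each repetition of $\mathcal S$, and Theorem 3.4 completes the proof. □

The order of this bound cannot be improved. For $H=\operatorname{tridiag}(-1,2,-1)$, we have $\lambda=\Theta(m^{-2})$ and $\kappa_*=O(m^2)$. A direct computation gives $(1-\gamma_j^2)^{-1}=(j+1)(m-j+1)/(m+1)$, so $\beta=\Theta(\sqrt m)$. Simultaneous projections halve the error with $w=K=O(m)$. Sweeps do so with $w=O(m^{1/2})$ and $K=O(m^{3/2})$. In both cases $wK=O(1/\lambda)$.

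### 4.4 The Best Schedule for a Grid

We finish with the model Hessian of three-dimensional obstacle problems. Let $H$ be the Dirichlet Laplacian on $\{1,\dots,N\}^3$, with $6$ on the diagonal and $-1$ for each pair of neighbors $i\sim j$. Here $m=N^3$. The *cost* of a schedule is $\sum_k|S_k|/m$, the average number of projections per node. In this subsection, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 4.5** *As $N\to\infty$, the least cost of a schedule with $\varepsilon(\mathcal S)\le\frac12$ is*

1. *$\Theta(N)$ among simultaneous schedules;*
2. *$\Theta(\sqrt N)$ among sequences of forward and backward sweeps in one ordering, which may be chosen freely;*
3. *$\Theta(\sqrt{\log N})$ among all schedules.*

The proof uses two lemmas. We extend vectors $\xi\in\mathbb R^m$ by zero to $\mathbb Z^3$, so that $\|\xi\|_H^2$ is the sum of $(\xi_i-\xi_j)^2$ over all lattice edges. Let $B_*$ be a cube at the center of the grid whose side $2^L$ satisfies $N/8<2^L\le N/4$. For a cube $B\subset B_*$ of side $R$, define

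$$
\xi^B=\max\big(0,\ 1-\operatorname{dist}_\infty(\cdot,B)/R\big).
$$

This function is supported in the grid, equals one on $B$, and has $\|\xi^B\|_H^2\le CR$.

**Lemma 4.6** *(a) Suppose that, along a sequential schedule, a function $\phi$ on the nodes increases from $0$ to $1$, changing only at the visited node. Suppose also that at every stage*

$$
\sum_{i\sim j}(\phi_i-\phi_j)^2|\xi_i\xi_j|\le\Gamma\|\xi\|_H^2\qquad\text{for all }\xi. \tag{4.1}
$$

*Then $\varepsilon(\mathcal S)\le1/(1+\Gamma^{-1/2})$.*

*(b) If $\Delta=\operatorname{diag}(e^{\ell_i})\in\mathcal L$, then the sum of $(\ell_i-\ell_j)^2$ over the edges of any cube $B\subset B_*$ of side $R$ is at most $CR$.*

**Proof.** For $\Delta$ with positive entries $\delta_i$ and $x=\Delta^{-1/2}\xi$, expansion gives

$$
x^T\Delta Hx=\|\xi\|_H^2-\sum_{i\sim j}\frac{(\sqrt{\delta_i}-\sqrt{\delta_j})^2}{\sqrt{\delta_i\delta_j}}\,\xi_i\xi_j . \tag{4.2}
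$$

For (a), take $\sqrt{\delta_i}=1+\Gamma^{-1/2}\phi_i$. The fraction in (4.2) is then at most $(\phi_i-\phi_j)^2/\Gamma$, so $\Delta\in\mathcal L$. Divide these weights by $(1+\Gamma^{-1/2})^2$ and apply Lemma 4.2.

For (b), the fraction equals $2\cosh((\ell_i-\ell_j)/2)-2$, which is at least $(\ell_i-\ell_j)^2/4$. Take $\xi=\xi^B$. □

A *line* of a cube of side $R$ is one of its $3R^2$ axis-parallel rows of $R$ nodes.

**Lemma 4.7** *Let $G$ contain at least $0.9R^3$ nodes of a cube of side $R\ge4$. Split these nodes into two classes whose sizes differ by at most one. Then at least $R^2/5$ lines meet both classes.*

**Proof.** Choose two nodes of the cube independently and uniformly. With probability at least $(0.81R^6-1)/(2R^6)\ge0.4$, they lie in opposite classes. Pass from the first to the second by changing the three coordinates in turn. The two intermediate nodes are uniformly distributed, so the probability that either lies outside $G$ is at most $0.2$.

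Thus, with probability at least $0.2$, one of the three lines used meets both classes. Each of these lines is uniformly distributed among the $R^2$ lines of its direction. □

**Proof of Theorem 4.5.**

*Part 1.* The upper bound follows from Theorem 4.1 and $\kappa_*=O(N^2)$. The lower bound follows from Theorem 4.4, with $w=K$ and $\lambda=1-\cos(\pi/(N+1))$.

*Part 2.* During a lexicographic sweep, let $\phi$ be the indicator of the visited nodes. On each line of the grid, $\phi$ changes across at most one edge. On the same line, $\max\xi_i^2$ is at most $N$ times the sum of squared differences of $\xi$ along it, boundary edges included. Hence (4.1) holds with $\Gamma=N$, and $O(\sqrt N)$ sweeps suffice.

Conversely, in any ordering some initial segment $\{1,\dots,j\}$ contains exactly half of $B_*$. By Lemma 4.7, it cuts at least $cN^2$ edges of $B_*$. So $\|P_j\xi^{B_*}\|_H^2\ge cN^2$, which gives $\beta^2\ge cN$. By Theorem 4.3, at least $c\sqrt N$ sweeps are needed.

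*Part 3, upper bound.* We use overlapping partitions of unity, as in Schwarz methods, with a small overlap at every scale. Let $\eta=1/\log_2N\le\frac12$, and define

$$
R_0=1,\qquad t_l=\lfloor\eta R_{l-1}\rfloor+1,\qquad R_l=2R_{l-1}-t_l+1 .
$$

Then $(2-\eta)R_{l-1}\le R_l\le2R_{l-1}$. Let $J$ be the first index with $R_J\ge N$, so that $J\le C\log N$ and $R_J<2N$. Place the grid in a cube of side $R_J$.

An interval of $R_l$ integers is the union of its first $R_{l-1}$ points and its last $R_{l-1}$ points. These two parts overlap in $t_l-1$ points. Take the ramp that equals $1$ before the overlap, equals $0$ after it, and descends in $t_l$ equal steps. The ramp and its complement form a partition of unity on the interval.

Products over the three directions give a partition of unity on a cube of side $R_l$, subordinate to eight children of side $R_{l-1}$. Across any edge of the cube, these eight functions change by at most $2/t_l$ in total. The edges across which they change have their endpoints in $3(t_l+1)$ plane sections of the cube.

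Subdivide recursively. The leaves of the resulting tree are single nodes, and a node may occur as several leaves. The number of leaves is

$$
8^J\le R_J^3(1-\eta/2)^{-3J}\le CN^3 .
$$

The *mass* of a leaf is the product of the partition functions along its branch, evaluated at its node. The masses at each node sum to one. Visit the leaves in depth-first order, adding each mass to $\phi$ at its node. Leaves outside the grid require no projection. This defines a sequential schedule of cost $O(1)$. By Lemma 4.6(a), it suffices to prove (4.1) with $\Gamma=C/\eta$, since $O(\sqrt{\log N})$ repetitions then halve the error.

Consider the stage just after a leaf at node $i_0$ has been visited. Let $\{i_0\}=B_0\subset\dots\subset B_J$ be its branch. Then $\phi=\phi^{(J)}$, where $\phi^{(0)}=1$ on $B_0$ and

$$
\phi^{(l)}=\sigma_l+\chi_l\,\phi^{(l-1)}\quad\text{on }B_l .
$$

Here $\sigma_l$ is the sum of the partition functions of the children that precede $B_{l-1}$. The function $\chi_l$ is the partition function of $B_{l-1}$, and vanishes outside it. Every $\phi^{(l)}$ takes values in $[0,1]$.

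Let $\Sigma_l$ be the set of edges of $B_l$ across which its partition functions change. By induction, the change of $\phi$ across an edge is at most the sum of $2/t_l$ over the levels with that edge in $\Sigma_l$. Let $l$ be the least such level. If $t_l=1$, we use that the change is at most one. Otherwise $t_l\le2\eta R_{l-1}$, while $t_{l'}\ge(3/2)^{l'-l}\eta R_{l-1}$ for $l'\ge l$. In both cases the change is at most $12/t_l$. Therefore

$$
\sum_{i\sim j}(\phi_i-\phi_j)^2|\xi_i\xi_j|\le C\sum_{l=1}^J\frac1{t_l^2}\sum_{\{i,j\}\in\Sigma_l}(\xi_i^2+\xi_j^2). \tag{4.3}
$$

On a line of $B_l$, each value of $\xi^2$ is at most its mean plus its total variation. So the sum of $\xi^2$ over a plane section of $B_l$ is at most

$$
\frac1{R_l}\sum_{i\in B_l}\xi_i^2+\sum_{i\sim j\text{ in }B_l}|\xi_i^2-\xi_j^2| .
$$

The edges in $\Sigma_l$ involve at most $6t_l$ sections, and $t_l\ge\eta R_l/2$. Put $\nu_i=1+|i-i_0|_\infty$. Since $i\in B_l$ implies $R_l\ge\nu_i$, we have $\sum_{l:\,i\in B_l}R_l^{-s}\le3\nu_i^{-s}$ for $s=1,2$. The right-hand side of (4.3) is thus at most

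$$
\frac C\eta\bigg(\sum_i\frac{\xi_i^2}{\nu_i^2}+\sum_{i\sim j}|\xi_i-\xi_j|\Big(\frac{|\xi_i|}{\nu_i}+\frac{|\xi_j|}{\nu_j}\Big)\bigg).
$$

The discrete Hardy inequality [18] states that $\sum_i\xi_i^2/\nu_i^2\le C\sum_{i\sim j}(\xi_i-\xi_j)^2$ for every finitely supported $\xi$ on $\mathbb Z^3$. Together with the Cauchy–Schwarz inequality, it bounds the last display by $(C/\eta)\|\xi\|_H^2$, as required.

*Part 3, lower bound.* Let $\mathcal S$ have cost $w$ and $\varepsilon(\mathcal S)\le\frac12$. Performing the projections of each round one at a time does not increase $\varepsilon$, so we may assume that $\mathcal S$ is sequential. Lemma 4.2 gives a walk with $\tau\le1/e$. Adding a multiple of $I$ to all its weights, we may take $\tau=1/e$.

Write the weights as $\operatorname{diag}(e^{\ell_i})$. Each $\ell_i$ increases from $-1$ to at least $0$, so in particular $w\ge1$. The idea, which resembles De Giorgi's isoperimetric lemma, is that Lemma 4.6(b) prevents too many nodes from skipping the same interval of values.

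A node takes at most one new value per visit, and there are at most $512w|B_*|$ visits in all. Divide $(-1,0)$ into $n=\lceil20\cdot512w\rceil$ open intervals of length $1/n$. One of them, say $(a,a+1/n)$, is entered by at most $|B_*|/20$ nodes. Let $G$ be the set of nodes of $B_*$ that never enter it, and put

$$
\phi_i=\min\big(1,\max(0,n(\ell_i-a))\big).
$$

On $G$, the function $\phi$ takes only the values $0$ and $1$, and the nodes switch from $0$ to $1$ one at a time.

A *gap* is a segment that joins two consecutive nodes of $G$ on a line of $B_*$. The gaps do not depend on time, and their lengths sum to at most $3|B_*|$.

Fix $R\in\{4,8,\dots,2^L\}$, and divide $B_*$ into dyadic cubes of side $R$. In at least half of them, $G$ has density at least $0.9$. For such a cube $B$, consider a time at which $\phi=1$ at exactly $\lfloor|G\cap B|/2\rfloor$ nodes of $G\cap B$. By Lemma 4.7, at least $R^2/5$ lines of $B$ contain a gap whose endpoints have different values of $\phi$. Select one such gap on each of these lines.

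On a selected gap of length $g$, the squared differences of $\phi$ sum to at least $1/g$. By Lemma 4.6(b), their sum over all edges of $B$ is at most $Cn^2R$. For a sufficiently small $c$, it follows that at most $R^2/10$ selected gaps have $g<cR/n^2$. Hence at least $R^2/10$ of them have $g\ge cR/n^2$. Charge the amount $R$ to each of the latter.

At each of the $L-1$ scales, the total charge is at least

$$
\frac{|B_*|}{2R^3}\cdot\frac{R^2}{10}\cdot R=\frac{|B_*|}{20}.
$$

A gap of length $g$ is charged at most once per scale, and only when $R\le n^2g/c$. It therefore receives at most $2n^2g/c$ in all. Summing over the gaps gives

$$
\frac{(L-1)|B_*|}{20}\le\frac{6n^2|B_*|}{c}.
$$

Since $n\le Cw$ and $L>\log_2N-3$, we conclude that $w=\Omega(\sqrt{\log N})$. □

## 5 Conclusions

For deterministic projection methods with a fixed schedule and dimension-free guarantees, the two questions raised in [10] have a common answer. Optimal preconditioning is described by the metrics $Q_k$ of $\mathrm{SDP}(\mathcal S)$, and the value of that program measures the effect of the ordering exactly.

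When $H$ is positive definite and all projections are simultaneous, complete knowledge of $H$ gives no better rate than the one set by its best diagonal scaling. Ordering can give much more. On the three-dimensional grid, it reduces the number of projections per node from order $N$ to order $\sqrt{\log N}$. Theorem 4.4 limits how far savings in projections can be combined with parallelism.

Several questions are left open. Our lower bounds do not cover randomized methods, schedules that adapt to the answers, or the scalar case $p=1$. The inverse metrics are in general dense, and we have not shown that the recursive grid schedule can be implemented in nearly linear time. Finally, $\mathrm{SDP}(\mathcal S)$ evaluates a given schedule, and we do not know how to find a nearly optimal schedule efficiently for a general Hessian.
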